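# How Much Switching Can Dual Adaptivity Tolerate? A Polylogarithmic Threshold for the Adaptive Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual adaptive algorithms can achieve polylogarithmic regret on every interval of strongly convex losses, using one gradient per round and no knowledge of the function type. We ask what happens when an unmarked $\epsilon$-fraction of every prefix of the interval is merely convex. Existing bounds then deteriorate to $\widetilde O(\sqrt{\epsilon\tau})$ on intervals of length $\tau$. We show that the critical fraction is $1/\mathrm{polylog}(T)$. On one side, a deterministic algorithm keeps polylogarithmic regret for $\epsilon$ of order $\log^{-10}T$, in every dimension. It satisfies a second-order bound in which the merely convex rounds are deleted from the variance term. On the other side, every one-gradient algorithm has adaptive regret $\Omega(\epsilon T^{\epsilon/40})$ against an adaptive adversary, so no constant fraction can be tolerated. The obstruction comes from combining the two kinds of adaptivity: for every constant $\epsilon<1$, we obtain $O(\log T)$ regret if the types are revealed, or if only the static regret is measured.

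**Keywords:** Online Convex Optimization, Adaptive Regret, Strongly Convex Functions, Universal Algorithms, Lower Bounds

## 1. Introduction

In round $t$ of online convex optimization (OCO), a learner picks $w_t$ from a convex set $\Omega$ and pays $f_t(w_t)$ for a convex function $f_t$ (Zinkevich, 2003). Its regret on an interval $I=[p,q]\subseteq[T]$ against $u\in\Omega$ is

$$\mathrm{Regret}_I(u)=\sum_{t\in I}\big(f_t(w_t)-f_t(u)\big).$$

The static regret concerns $I=[T]$. The adaptive regret, designed for changing environments, concerns all intervals at once (Hazan and Seshadhri, 2007; Daniely et al., 2015).

Zhang et al. (2021, 2025) construct algorithms with *dual adaptivity*, which adapt both to the interval and to the type of the functions. Their algorithm UMA2 with surrogate losses uses one gradient per round, and has $O(\frac1\lambda\log^2T)$ regret on every interval of $\lambda$-strongly convex functions. They emphasize that the type may switch between rounds. However, the logarithmic guarantee applies to intervals on which every function is strongly convex. If $k$ rounds of the interval are merely convex, their second-order bound gives an additional $O(\sqrt k\log T)$ term.

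An $\Omega(\sqrt k)$ term is unavoidable when these *flat* rounds come first. When they come later, one may hope that the curvature already accumulated pays for them. So we suppose that at most an $\epsilon$-fraction of every prefix of the interval is flat, and ask:

*How large can $\epsilon$ be before polylogarithmic adaptive regret is lost?*

The table summarizes our answer.

| Function types | Intervals | Values of $\epsilon$ that allow polylogarithmic regret |
|---|---|---|
| hidden | all | threshold between $c\log^{-10}T$ and $O(\log\log T/\log T)$ (Theorems 1, 2) |
| revealed | all | every constant $\epsilon<1$ (Theorem 4) |
| hidden | $[T]$ only | every constant $\epsilon<1$ (Theorem 5) |

**A Trimmed Second-order Bound.** We add corrections to the gradients that are passed to UMA2. The resulting algorithm tolerates $|I|/\mathrm{polylog}(T)$ flat rounds, where the previous bound tolerates $\mathrm{polylog}(T)$. It needs to know neither $\lambda$ nor the flat rounds, and these rounds still count in the regret.

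**Lower Bounds.** Every constant $\epsilon>0$ forces polynomial adaptive regret, and the exponent approaches $1/2$ as $\epsilon\to1$. Moreover, an algorithm that also has polylogarithmic regret for exp-concave functions tolerates only $\epsilon=\widetilde O(T^{-1/4})$. Hence a better analysis of UMA2 could not give our upper bound.

**One Kind of Adaptivity at a Time.** If either requirement is dropped, logarithmic regret survives even when 99% of the rounds are flat.

**Organization.** Section 2 discusses earlier work. Section 3 presents the algorithm, Section 4 the lower bounds, and Section 5 the two relaxations. All proofs are in Section 6, and Section 7 concludes.

## 2. Related Work

### 2.1 Static Regret

Online gradient descent (OGD) has $O(\sqrt T)$ regret for convex functions (Zinkevich, 2003) and $O(\frac1\lambda\log T)$ regret for $\lambda$-strongly convex functions (Hazan et al., 2007). Bartlett et al. (2008) let the modulus change in every round, and obtain logarithmic regret whenever the cumulative curvature grows linearly. Charikar et al. (2026) extend such guarantees to non-convex losses and prove matching lower bounds. Both works observe the curvature.

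Universal algorithms do not need the modulus (van Erven and Koolen, 2016; Wang et al., 2019; Zhang et al., 2022). The work closest to our question is Kamijima and Ito (2024). For $k$ flat rounds in arbitrary positions, they prove that universal algorithms have $O(\log T+\sqrt{k\log T})$ static regret, and they give an $\Omega(\log T+\sqrt k)$ lower bound. Asgari (2026) gives a scale-free bound in terms of the total curvature shortfall. These bounds do not use the positions of the flat rounds. In the outlier model of van Erven et al. (2021), the exceptional rounds are removed from the regret itself.

### 2.2 Adaptive Regret

The known rates on intervals of length $\tau$ are $O(\sqrt{\tau\log T})$ for convex functions (Jun et al., 2017) and $O(\frac1\lambda\log T)$ for strongly convex functions (Zhang et al., 2018). Zhang et al. (2021, 2025) obtain universal guarantees, and Xie et al. (2026) obtain gradient-variation guarantees. To our knowledge, no earlier result gives polylogarithmic worst-case regret on intervals with polynomially many flat rounds, or rules it out under our prefix condition.

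### 2.3 Techniques

We borrow several ideas. Adding terms to the loss in order to create negative regret is common in robust online learning (e.g., Zhang and Cutkosky, 2025). Our corrections resemble the trading strategies behind pathwise Doob inequalities (Acciaio et al., 2013). Lemma 2 uses the Prod update of Cesa-Bianchi et al. (2007) and quadratic surrogates in the style of van Erven and Koolen (2016). The short list of candidates in Lemma 6 is in the spirit of list-decodable estimation (Charikar et al., 2017).

## 3. An Algorithm with a Trimmed Second-order Bound

### 3.1 Preliminaries

**Assumption 1.** The domain $\Omega$ is a compact convex subset of a Euclidean space, with diameter $D>0$.

**Assumption 2.** Every $f_t$ is convex, and $\|\nabla f_t(w)\|\le G$ for all $w\in\Omega$.

The learner knows $D$, $G$ and the horizon $T\ge4$, and we put $L=\lceil\log_2T\rceil$. The adversary may choose $f_t$ after seeing $w_t$. A *one-gradient* algorithm observes only $g_t=\nabla f_t(w_t)$.

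For a comparator $u$ and a set $A$ of rounds, write

$$d_t=\|w_t-u\|,\qquad V_A=\Big(\sum_{t\in A}d_t^2\Big)^{1/2}.$$

If $f_t$ is $\lambda$-strongly convex for all $t$ in a nonempty set $S\subseteq I$, then $\lambda D\le2G$ and

$$\mathrm{Regret}_I(u)\le\sum_{t\in I}\langle g_t,w_t-u\rangle-\frac\lambda2V_S^2.\tag{1}$$

**Definition 1.** A set $N\subseteq I=[p,q]$ is *$\epsilon$-sparse in $I$* if $|N\cap[p,t]|\le\epsilon(t-p+1)$ for all $t\in I$.

An $\epsilon$-sparse set may contain long stretches of consecutive rounds, such as the last $\lfloor\epsilon|I|\rfloor$ rounds of $I$.

We use UMA2 with surrogate losses only through the following guarantee, which is Theorem 2 of Zhang et al. (2025) applied to linear functions.

**Lemma 1.** There is an absolute constant $C_0\ge1$ such that, when UMA2 receives vectors $\tilde g_t$ with $\|\tilde g_t\|\le2G$, its decisions satisfy, for all intervals $I$ and all $u\in\Omega$,

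$$\sum_{t\in I}\langle\tilde g_t,w_t-u\rangle\le C_0G\,(L^2D+LV_I).$$

### 3.2 The Correctors

We want to replace $V_I$ by $V_{I\setminus N}$ without knowing $N$. If a vector $h_t$ is added to the gradient, then $\sum_{t\in I}\langle h_t,w_t-u\rangle$ is subtracted from the regret bound. We therefore want this sum to be large whenever $w_t$ makes a short excursion away from $u$.

Let $y$ be an earlier decision. The unit vector $h_t$ pointing from $y$ to $w_t$ gives

$$\langle h_t,w_t-u\rangle=\|w_t-y\|+\langle h_t,y-u\rangle.$$

The first term pays for the excursion. The second may accumulate linearly on long intervals, and the next lemma compensates for it.

**Lemma 2.** Consider at most $T$ steps. In step $j$, a point $y_j\in\Omega$ is announced, we choose a vector $\beta_j$, and then a vector $H_j$ with $\|H_j\|\le1$ is announced. There is a deterministic rule with $\|\beta_j\|\le2L$ such that, for all $i\le k$ and $u\in\Omega$,

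$$\sum_{j=i}^k\langle\beta_j+H_j,u-y_j\rangle\le84L^2\Bigg(\Big(\sum_{j=i}^k\|y_j-u\|^2\Big)^{1/2}+\frac DT\Bigg).$$

Set $K=(680L^4)^2$, and let $s_0$ be the least power of two that is at least $(16C_0L)^2$. A *scale* is a power of two $s\in[s_0,T]$. There are at most $L$ scales. For every scale $s$ and every $i\in[Ks]$, we run the following procedure with its own copy of the rule in Lemma 2.

**Algorithm 1: Corrector$(s,i)$.** Call the rounds $t_1<t_2<\cdots$ congruent to $i$ modulo $Ks$ *anchors*, and call $[t_j,t_{j+1})$ the $j$-th *block*. After seeing $w_t$, output $h_t^{s,i}$ as follows.

1. If $t<t_1$, output $0$.
2. If $t=t_j$, announce $y_j=w_t$ to the rule and output $sL\beta_j$.
3. If $t_j<t<t_{j+1}$, say that $t$ lies in *shell* $k\in[L]$ when $2^{-k}D<\|w_t-y_j\|\le2^{1-k}D$. *Mark* $t$ if it lies in a shell that contains fewer than $s$ earlier rounds of this block. Output $(w_t-y_j)/\|w_t-y_j\|$ if $t$ is marked, and $0$ otherwise.
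4. When block $j$ ends, announce $H_j$, the sum of the outputs in its marked rounds divided by $sL$.

A block has at most $sL$ marked rounds, so $\|H_j\|\le1$.

### 3.3 Overall Procedure

**Algorithm 2.** In round $t$, play the decision $w_t$ of UMA2, observe $g_t$, and pass $\tilde g_t=g_t+4C_0GL\,h_t$ to UMA2, where

$$h_t=\sum_{s}h_t^s,\qquad h_t^s=\frac1{\sqrt s}\cdot\frac1{Ks}\sum_{i=1}^{Ks}h_t^{s,i}.$$

**Theorem 1.** Under Assumptions 1 and 2, let $\epsilon\le10^{-8}L^{-10}$. For every interval $I$, every $\epsilon$-sparse $N\subseteq I$ and every $u\in\Omega$, Algorithm 2 satisfies

$$\sum_{t\in I}\langle g_t,w_t-u\rangle\le O\big(GDL^5+GL^6\,V_{I\setminus N}\big).\tag{2}$$

In particular, $\mathrm{Regret}_I(u)\le O(GD\sqrt{|I|}\log^6T)$ always holds. If $f_t$ is $\lambda$-strongly convex for all $t\in I\setminus N$, then

$$\mathrm{Regret}_I(u)\le O\Big(\frac{G^2}\lambda\log^{12}T\Big).$$

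**Remark 1.** The hidden constants are absolute, and (2) holds for all $N$ simultaneously. We have not optimized the constants or the powers of $\log T$, so the improvement over Lemma 1 is asymptotic. The algorithm runs $\widetilde O(T)$ correctors and is more expensive than UMA2.

## 4. Lower Bounds

In this section $\Omega=[0,1]$, $G=2$ and $\epsilon\in(0,1)$. Algorithms may be randomized and may know $\epsilon$.

**Definition 2.** An algorithm is *$(\epsilon,B)$-robust* if $\mathbb E[\mathrm{Regret}_I(u)]\le B$ for every interval $I$, every $\epsilon$-sparse $N\subseteq I$, every $u\in\Omega$, and every adversary that obeys Assumption 2 and makes $f_t$ $1$-strongly convex for all $t\in I\setminus N$.

**Theorem 2.** Every $(\epsilon,B)$-robust one-gradient algorithm has

$$B\ge\frac{\epsilon}{256}\,T^{\epsilon/40}.$$

Furthermore, if $1-\epsilon\le1/(1+M+M^2)$ for a fixed integer $M\ge5$, then $B=\Omega\big(T^{1/2-1/\log_2M}/\log T\big)$.

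**Remark 2.** Thus $B=\mathrm{polylog}(T)$ requires $\epsilon=O(\log\log T/\log T)$. The proof uses only linear and quadratic losses, and remains valid if $f_t(w_t)$ is also observed. For deterministic algorithms, the hard sequence can be fixed in advance. The theorem does not cover additional gradient queries, or randomized algorithms facing an oblivious adversary.

Theorem 1 gives no fast rate for exp-concave functions. The next result shows that this is necessary.

**Theorem 3.** Suppose an $(\epsilon,B)$-robust one-gradient algorithm also has expected regret at most $B$ on every interval of $\frac14$-exp-concave functions. Then $B=\Omega(\epsilon T^{1/4})$.

**Remark 3.** UMA2 with surrogate losses has polylogarithmic regret on such intervals. So it suffers $\widetilde\Omega(T^{1/4})$ regret at $\epsilon=10^{-8}L^{-10}$, where Algorithm 2 has polylogarithmic regret.

## 5. One Kind of Adaptivity at a Time

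In this section the learner knows $\lambda$ and $\epsilon\in[0,1)$, and Assumptions 1 and 2 hold.

**Theorem 4.** Suppose the learner is told after each round whether $f_t$ is $\lambda$-strongly convex. There is a deterministic algorithm with regret $O\big(\frac{G^2}{(1-\epsilon)\lambda}\log T\big)$ on every interval in which the other rounds are $\epsilon$-sparse.

**Theorem 5.** There is a deterministic one-gradient algorithm such that, if $f_t$ is $\lambda$-strongly convex outside a set that is $\epsilon$-sparse in $[T]$, then for all $u\in\Omega$,

$$\mathrm{Regret}_{[T]}(u)\le C_\epsilon\frac{G^2}\lambda\log T,$$

where $C_\epsilon$ depends only on $\epsilon$.

**Remark 4.** For constant $\epsilon>0$, the gradient-only bounds in Section 2.1 give no better than $O(\sqrt T)$ in the setting of Theorem 5. Theorems 2 and 5 show that, with this feedback, the static regret is logarithmic while the adaptive regret is polynomial.

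## 6. Analysis

### 6.1 Proof of Theorem 1

Fix $I$, $N$ and $u$, and let $S=I\setminus N$. We start with the contribution of one scale.

**Lemma 3.** For every scale $s$ and every $E\subseteq I$ with $|E|\le s$,

$$\sum_{t\in I}\langle h_t^s,w_t-u\rangle\ge\frac1{2\sqrt s}\sum_{t\in E}d_t-\frac32\sqrt K\,V_S-\Big(\frac32\sqrt{\epsilon K}+\frac{85L^3}{\sqrt K}\Big)V_I-85L^3D.$$

Sort the numbers $d_t$, $t\in I$, in decreasing order, and let $E_s$ index the first $\min\{s,|I|\}$ of them. A number with rank in $(s,2s]$ is at most $\frac1s\sum_{E_s}d_t$. Hence the numbers with these ranks have Euclidean norm at most $\frac1{\sqrt s}\sum_{E_s}d_t$. The scales cover all ranks above $s_0$, so

$$V_I\le\sqrt{s_0}\,D+\sum_s\frac1{\sqrt s}\sum_{t\in E_s}d_t.$$

Our parameters satisfy $\frac32L\sqrt{\epsilon K}\le\frac18$ and $85L^4/\sqrt K=\frac18$. Summing Lemma 3 over the scales with $E=E_s$ therefore gives

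$$\sum_{t\in I}\langle h_t,w_t-u\rangle\ge\frac14V_I-1020L^5V_S-\Big(\frac{\sqrt{s_0}}2+85L^4\Big)D.\tag{3}$$

Each round is an anchor of exactly one corrector of scale $s$. Thus $\|h_t^s\|\le(1+2L^2/K)/\sqrt s$, and $\|h_t\|\le4/\sqrt{s_0}$. By the choice of $s_0$ we have $\|\tilde g_t\|\le2G$, so Lemma 1 applies.

Subtract $4C_0GL$ times (3) from Lemma 1. The terms in $V_I$ cancel, which proves (2). The first regret bound follows from $V_S\le D\sqrt{|I|}$. The second follows from (1), the AM-GM inequality and $D\le2G/\lambda$. ∎

### 6.2 Proof of Lemma 3

Let $I=[p,q]$, $n=Ks$ and $P=I\cap[p,p+n)$. Fix $i\in[n]$, and let $A_i$ be the set of anchors of Corrector$(s,i)$ in $I$.

The rounds of $I$ that precede all of $A_i$ lie in $P$, and their outputs have norm at most $1$. They contribute at least $-\sum_Pd_t$ to $\sum_I\langle h_t^{s,i},w_t-u\rangle$.

The remaining rounds of $I$ lie in blocks anchored in $A_i$. They contribute exactly

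$$\sum_{j:\,t_j\in A_i}\ \sum_{\substack{t\le q\text{ marked}\\ \text{in block }j}}\|w_t-y_j\|\;-\;sL\sum_{j:\,t_j\in A_i}\langle\beta_j+H_j,u-y_j\rangle,\tag{4}$$

where the last $H_j$ counts only rounds up to $q$. This truncation does not change any $\beta_j$ in (4). By Lemma 2, the subtracted term is at most $84sL^3(V_{A_i}+D/T)$.

Every round of $E\setminus P$ lies in one of these blocks. Within each block and shell, the marked rounds up to time $q$ are at least as numerous as the rounds of $E$, because $|E|\le s$. Distances in one shell differ by a factor of at most $2$, and a round in no shell has $\|w_t-y_j\|\le D/T$. Since $\|w_t-y_j\|\ge d_t-V_{A_i}$, the double sum in (4) is at least $\frac12\sum_{E\setminus P}(d_t-V_{A_i}-D/T)$. Altogether,

$$\sum_{t\in I}\langle h_t^{s,i},w_t-u\rangle\ge\frac12\sum_{t\in E}d_t-\frac32\sum_{t\in P}d_t-85sL^3\Big(V_{A_i}+\frac DT\Big).\tag{5}$$

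The sets $A_1,\dots,A_n$ partition $I$, and $|N\cap P|\le\epsilon n$. The Cauchy-Schwarz inequality gives

$$\frac1n\sum_{i=1}^nV_{A_i}\le\frac{V_I}{\sqrt n},\qquad\sum_{t\in P}d_t\le\sqrt n\,V_S+\sqrt{\epsilon n}\,V_I.$$

Average (5) over $i$, divide by $\sqrt s$, and use $\sqrt s\le T$. ∎

### 6.3 Proof of Lemma 2

**The rule.** In step $i$, create an expert $(i,r)$ for each radius $r\in\{2^\ell D:\ell\in\mathbb Z,\ |\ell|\le L\}$. It has a weight $\pi$, initially $1$, and a point $x$ in the ball of radius $r$ around $y_i$, initially $y_i$. Delete the expert as soon as a point $y_j$ with $\|y_j-y_i\|>2r$ is announced.

In step $j$, each surviving expert forms $c=(x-y_j)/(6r)$, which has norm at most $\frac12$. Let $\beta_j$ minimize the convex and coercive function

$$\Psi_j(\beta)=e^{\|\beta\|}+\sum_{\text{experts}}\pi\,e^{\langle\beta,c\rangle}.$$

After $H_j$ is announced, multiply each weight by $e^{\langle\beta_j,c\rangle}(1+\langle H_j,c\rangle)$. Each expert also takes a step of projected OGD in the variable $x/(6r)$ on the loss

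$$-\langle\beta_j+H_j,c\rangle+L\|c\|^2,$$

with step size $1/(2L(j-i+1))$.

**The total weight.** Optimality of $\beta_j$ gives $\big\|\sum\pi e^{\langle\beta_j,c\rangle}c\big\|\le e^{\|\beta_j\|}$. Hence the total weight after the update is at most $\Psi_j(\beta_j)$. This is at most $\Psi_j(0)$, which is one plus the total weight before the update. Each step creates $2L+1$ experts, so

$$\Psi_j(\beta_j)\le(2L+2)T\le e^{2L}.$$

Consequently $\|\beta_j\|\le2L$, and no weight exceeds $e^{2L}$.

**The comparator.** Let $V^2=\sum_{j=i}^k\|y_j-u\|^2$, and let $r$ be the least available radius with $r\ge V$. It exists because $V\le D\sqrt T$, and it satisfies $r\le2(V+D/T)$. We have $\|u-y_i\|\le r$, and $\|y_j-y_i\|\le2r$ for $i\le j\le k$. So expert $(i,r)$ survives through step $k$, and its ball contains $u$.

Let $c_j$ be its vectors. Since $\ln(1+z)\ge z-z^2$ for $|z|\le\frac12$, the bound on its weight gives

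$$\sum_{j=i}^k\big(\langle\beta_j+H_j,c_j\rangle-\|c_j\|^2\big)\le2L.$$

Its losses are $2L$-strongly convex, with gradients of norm at most $4L$. By Theorem 1 of Hazan et al. (2007), its OGD regret is at most $4L(1+\ln T)\le5L^2$. Comparing with the point $u$ yields

$$\frac1{6r}\sum_{j=i}^k\langle\beta_j+H_j,u-y_j\rangle\le\frac{LV^2}{36r^2}+2L+5L^2\le7L^2.$$

Multiply by $6r\le12(V+D/T)$ to finish. ∎

### 6.4 Proof of Theorem 2

**Schedules.** A *schedule* of length $q$ assigns a target $v_t\in[0,1]$ and a strength $\gamma_t\in(0,1]$ to each round $t\le q$. All strengths equal $1$, except in Section 6.7. A *run* is a stretch of rounds with a common target. The adversary plays

$$g_t=\gamma_t\,\mathrm{sign}(w_t-v_t),\qquad f_t(w)=g_t(w-w_t)+\frac{\lambda_t}2(w-w_t)^2,$$

with $\lambda_t\in[0,1]$. Any rounds left unspecified have zero loss. Assumption 2 holds, and

$$f_t(w_t)-f_t(u)=\gamma_t|w_t-v_t|+g_t(v_t-u)-\frac{\lambda_t}2(w_t-u)^2.\tag{6}$$

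The feedback does not depend on the $\lambda_t$. Hence the law of the play up to round $t$, and in particular $\bar g_t=\mathbb E[g_t]$, depends only on the schedule up to round $t$.

**Candidates.** A *candidate* is a pair $(p,a)\in[q]\times[0,1]$. Let $\mathrm{Reg}(p,a)$ be the expected regret on $[p,q]$ against $a$, when $\lambda_t=1$ if $v_t=a$ and $\lambda_t=0$ otherwise. Define its *score* by

$$R(p,a)=\sum_{t=p}^q\bar g_t(v_t-a).$$

By (6), $\mathrm{Reg}(p,a)\ge R(p,a)$ whenever the rounds with target $a$ have strength $1$.

The candidate has *reserve* $r$ if $q+r\le T$ and $\{t\in[p,q]:v_t\ne a\}\cup(q,q+r]$ is $\epsilon$-sparse in $[p,q+r]$. Reserve $r$ implies every smaller reserve, and appending $r'\le r$ arbitrary rounds leaves reserve $r-r'$.

Put $m=\lceil1/\epsilon\rceil\ge2$. Suppose the schedule ends with a run of length $mr$ and target $b$, and $q+r\le T$. Then the candidate at $b$ that starts with this run has score $0$ and reserve $r$.

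**Lemma 4.** A candidate with reserve $0$ has $\mathrm{Reg}(p,a)\le B$. Two candidates with reserve $r\ge1$ satisfy

$$\mathrm{Reg}(p,a)+\mathrm{Reg}(p',b)\le2B-|a-b|\sqrt{r/2}.$$

So the learner must build up negative regret in advance. The next lemma amplifies the required amount recursively. Let $k=17m$, let $r_0$ be a positive integer, and put

$$r_\ell=(km+1)^\ell r_0,\qquad X_\ell=(k/2)^\ell\sqrt{r_0/2},\qquad F_\ell=2^{k\ell+1}.$$

**Lemma 5.** In any schedule with unit strengths, suppose $(p,a)$ and $(p',b)$ have reserve $r_\ell$, and $R(p',b)=0$. Then $R(p,a)\le F_\ell B-X_\ell|a-b|$.

**The first bound.** Let $\ell=\lfloor\log_2T/(40m)\rfloor$. Since $m\le2/\epsilon$, it suffices to prove $B\ge4^\ell/(32m)$. A single round with loss $\frac12w^2$ or $\frac12(w-1)^2$ shows that $B\ge\frac18$, which settles $\ell=0$.

For $\ell\ge1$, take $r_0=4^{k\ell}$. Use a run of length $m(m+1)r_\ell$ with target $0$, followed by a run of length $n=mr_\ell$ with target $\frac12$. Since $(m+1)^2(km+1)\le2^{6m}$, we have $(m+1)^2r_\ell\le2^{40m\ell}\le T$. So the candidates of both runs have reserve $r_\ell$.

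Let $\sigma$ be the sum of $\bar g_t$ over the second run. Then $R(1,0)=\sigma/2$, and Lemma 5 gives

$$\sigma/2\le F_\ell B-X_\ell/2.$$

Next, set $\lambda_t=1$ on the second run and take $u=\frac12-\frac\sigma{2n}\in[0,1]$. By (6) and $\frac12(w_t-u)^2\le(w_t-v_t)^2+(v_t-u)^2$, the expected regret on this run is at least $\sigma^2/(4n)$. Thus $|\sigma|\le2\sqrt{nB}$, and

$$X_\ell/2\le F_\ell B+\sqrt{mr_\ell B}.$$

One of the two terms on the right is at least $X_\ell/4$.

- If it is the first, then $B\ge(k/2)^\ell/(8\sqrt2)\ge4^\ell/(32m)$.
- If it is the second, then $B\ge X_\ell^2/(16mr_\ell)\ge4^\ell/(32m)$, because $(k/2)^2\ge4(km+1)$.

**The second bound.** Now let $\ell$ be the largest integer with $2M^\ell\le T$, and assume $\ell\ge3$. Use $\ell$ runs, where run $j$ has length $M^{j-1}$ and target $b_j$, with

$$b_1=0,\qquad b_2=1,\qquad b_j=(b_{j-1}+b_{j-2})/2.$$

By the assumption on $\epsilon$, the sparsity condition for the candidate of run $j$ holds for $M^j+M^{j+1}$ rounds after that run.

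For $j\le\ell-2$, apply the first part of Lemma 4 to this candidate at the end of run $j+2$. Apply the second part to the last two candidates at the end of run $\ell$, with $r=M^\ell$. Replace regrets by scores, and add all the inequalities.

In run $j\ge3$, the coefficient of $\bar g_t$ is $(b_j-b_{j-1})+(b_j-b_{j-2})=0$. Run $1$ contributes $0$, and run $2$ contributes at least $-M$. Since $|b_\ell-b_{\ell-1}|=2^{2-\ell}$, we obtain

$$\ell B\ge2^{2-\ell}\sqrt{M^\ell/2}-M,$$

which gives the claim. ∎

### 6.5 Proof of Lemma 4

The first statement is Definition 2. For the second, assume $a\le b$.

Draw independent uniform signs $\xi_1,\dots,\xi_r$ before the game, and append the losses $f_{q+i}(w)=\xi_iw$. Select $(p,a)$ if $\sum_i\xi_i>0$ and $(p',b)$ if $\sum_i\xi_i<0$, breaking ties by $\xi_1$. Each candidate is selected with probability $\frac12$. In the first $q$ rounds, use the moduli $\lambda_t$ of the selected candidate.

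For each fixed $\xi$, Definition 2 bounds by $B$ the expected regret against the selected point, from its starting round to round $q+r$.

The first $q$ rounds reveal nothing about $\xi$, so $\mathbb E[\xi_iw_{q+i}]=0$. Averaging over $\xi$ gives

$$\frac12\mathrm{Reg}(p,a)+\frac12\mathrm{Reg}(p',b)+\frac{b-a}2\,\mathbb E\Big|\sum_i\xi_i\Big|\le B.$$

Finally, $\mathbb E|\sum_i\xi_i|\ge\sqrt{r/2}$ by Khintchine's inequality (Szarek, 1976). ∎

### 6.6 Proof of Lemma 5

The case $\ell=0$ follows from Lemma 4. Assume the statement for $\ell$ and all schedules, and let both candidates have reserve $r_{\ell+1}$.

Append $k$ runs of length $mr_\ell$, with targets

$$b_j=b+\theta_j(a-b),\qquad\theta_j=2^{j-k-1},\qquad j=1,\dots,k.$$

Both candidates keep reserve $r_\ell$ throughout. Let $Y_j$ be the score of $(p',b)$ after run $j$, so that $Y_0=0$.

After run $j$, the new candidate at $b_j$ has score $0$ and reserve $r_\ell$. Apply the induction hypothesis with $(p',b)$ as the first candidate and the new candidate as the second. This gives

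$$Y_j\le F_\ell B-X_\ell\theta_j|a-b|.\tag{7}$$

Since $b_j-a=(1-1/\theta_j)(b_j-b)$, the $k$ runs increase the score of $(p,a)$ by

$$\sum_{j=1}^k\Big(1-\frac1{\theta_j}\Big)(Y_j-Y_{j-1})=-\sum_{j=1}^k\frac{Y_j}{2\theta_j}\ \ge\ \frac k2X_\ell|a-b|-(2^k-1)F_\ell B.$$

The equality is summation by parts, using $Y_0=0$ and $\theta_k=\frac12$. The inequality uses (7).

The final score of $(p,a)$ is at most $B$ by Lemma 4. Its original score is therefore at most

$$B+(2^k-1)F_\ell B-X_{\ell+1}|a-b|\le F_{\ell+1}B-X_{\ell+1}|a-b|.\qquad∎$$

### 6.7 Proof of Theorem 3

We keep the notation of Section 6.4. Let $r=\lfloor T/(m+1)^2\rfloor$. If $r=0$, the claim follows from $B\ge\frac18$.

Otherwise, use a run of length $m(m+1)r$ with target $0$ and strength $1$. Follow it by a run of length $n=mr$ with target $\frac12$ and strength $\gamma$, where $\gamma^2=\sqrt{r/2}/n$. Let $\sigma$ and $A$ be the sums of $\bar g_t$ and $\mathbb E|w_t-\frac12|$ over the second run.

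First take $\lambda_t=g_t^2$ on the second run. Then $f_t''\ge\frac14(f_t')^2$ on $[0,1]$, so $f_t$ is $\frac14$-exp-concave. By (6),

$$f_t(w_t)-f_t(u)\ge\tfrac\gamma2\big|w_t-\tfrac12\big|+g_t\big(\tfrac12-u\big)-\gamma^2\big(\tfrac12-u\big)^2.$$

The choice $u=\frac12$ gives $A\le2B/\gamma$, and $u=1$ gives $-\sigma/2\le B+n\gamma^2/4$.

Now apply Lemma 4 to the candidates of the two runs, which both have reserve $r$. By (6), their regrets are at least $\sigma/2$ and $-A/4$, respectively. Hence

$$\frac12\sqrt{r/2}\le3B+\frac14\sqrt{r/2}+\frac B{2\gamma}.$$

It follows that $B\ge\frac\gamma{14}\sqrt{r/2}=\Omega(r^{1/4}/\sqrt m)=\Omega(\epsilon T^{1/4})$. ∎

### 6.8 Proof of Theorem 4

Let $k=\lceil1/(1-\epsilon)\rceil$ and maintain a stack. After round $t$, push $k$ copies of $w_t$ if $f_t$ is $\lambda$-strongly convex. Then pop one point $z_t$, taking $z_t=w_t$ if the stack is empty.

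The surrogate

$$\phi_t(w)=\langle g_t,w\rangle+\frac\lambda{2k}\|w-z_t\|^2$$

is $(\lambda/k)$-strongly convex, with gradients bounded by $3G$. Run Follow-the-Leading-History with OGD experts on these surrogates. Its regret on every interval is $O(\frac{kG^2}\lambda\log T)$ (Zhang et al., 2018).

Let $I=[p,q]$ be as in the theorem, and let $S$ be its set of strongly convex rounds. For each $t\in I$, at least $t-p+1$ points are pushed during $[p,t]$. So every point popped during $I$ was also pushed during $I$, and $\sum_I\|z_t-u\|^2\le kV_S^2$. By (1),

$$\mathrm{Regret}_I(u)\le\sum_{t\in I}\big(\phi_t(w_t)-\phi_t(u)\big).\qquad∎$$

### 6.9 Proof of Theorem 5

Let $M=\lceil2/(1-\epsilon)\rceil$, $m=2M$ and $Q=M^{m+1}$. Divide the rounds after the first into *blocks* $(M^{i-1},M^i]$ and *epochs* $(Q^{i-1},Q^i]$, for $i\ge1$. An epoch of length $n$ consists of $m+1$ blocks, each of length at least $n/Q$. The next epoch has length $Qn$.

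**Lemma 6.** Given an epoch $E$ of length $n$ and a point $z\in\Omega$, one can compute vectors $h_t$ from the decisions up to round $t$, with $\|h_t\|\le C_1D/n$, and a final point $z'\in\Omega$, with the following property. If $u\in\Omega$ and $\delta\ge0$ are such that every block $J$ of $E$ has at least $|J|/m$ rounds with $d_t\le\delta$, then

$$2Q\|z'-u\|^2\le\|z-u\|^2+\sum_{t\in E}\langle h_t,w_t-u\rangle+C_2\delta^2.$$

The constants $C_1$ and $C_2$ depend only on $\epsilon$.

Put $\mu=\lambda/(2\max\{C_1,C_2mQ\})$. In an epoch of length $n$, run projected OGD from $z$ with step size $1/(2\mu n)$ on the vectors $g_t+\mu nh_t$. Start the next epoch from $z'$. The first starting point is arbitrary. Since $\lambda D\le2G$, these vectors have norm at most $2G$, and the standard OGD bound gives

$$\sum_{t\in E}\langle g_t+\mu nh_t,w_t-u\rangle\le\mu n\|z-u\|^2+G^2/\mu.\tag{8}$$

Let $S$ be the set of strongly convex rounds, and let $E\subseteq[T]$. By sparsity, a block $J=(M^{i-1},M^i]$ of $E$ contains at least $(1-\epsilon)M^i-M^{i-1}\ge2|J|/m$ rounds of $S$. Set $\delta^2=mQV_{S\cap E}^2/n$. By Markov's inequality, at most $|J|/m$ of these rounds have $d_t>\delta$. So Lemma 6 applies, and together with (1) and (8) it yields

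$$\mathrm{Regret}_E(u)\le2\mu n\|z-u\|^2-2\mu Qn\|z'-u\|^2+G^2/\mu.$$

In an incomplete last epoch we use $h_t=0$, so that the right side of (8) bounds the regret directly. The distance terms telescope, and the total regret is at most

$$GD+2\mu QD^2+\frac{G^2}\mu\lceil\log_QT\rceil.$$

Using $D\le2G/\lambda$ completes the proof. ∎

### 6.10 Proof of Lemma 6

**The first block.** In the first block $J_0$, let $h_t=2(w_t-z)/|J_0|$. Let $\Delta^2$ be the average of $\|w_t-z\|^2$ over $J_0$. Since $2\langle w-z,w-u\rangle\ge\|w-z\|^2-\|z-u\|^2$, this block contributes at least $\Delta^2-\|z-u\|^2$ to the sum in the lemma. Writing $Y$ for the contribution of the other $m$ blocks, it remains to ensure

$$2Q\|z'-u\|^2\le\Delta^2+Y+C_2\delta^2.\tag{9}$$

Let $r=\Delta/(176Qm^{3/2})$. Call a point of $\Omega$ *popular* if at least $|J_0|/m$ decisions of $J_0$ lie within distance $r$ of it. Let $Z$ be a maximal set of popular points with pairwise distances greater than $2r$. Then $|Z|\le m$. Every popular point is within $\sqrt m\Delta+r$ of $z$, so $Z$ has diameter at most $4\sqrt m\Delta$.

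**The other blocks.** In each later block $J$, start from $h_t=0$, and do nothing more if $|Z|\le1$. Otherwise, let $a,b$ be a farthest pair in the current set $Z$, and let $k=\lceil|J|/m\rceil$.

- Add $4Q(b-a)/k$ to $h_t$ in each of the first $k$ rounds with $\|w_t-b\|\le3r$.
- Add $4Q(a-b)/k$ to $h_t$ in each of the first $k$ rounds with $\|w_t-a\|\le3r$.
- At the end of the block, delete from $Z$ each of $a,b$ that had fewer than $k$ such rounds.

Finally, let $z'$ be any remaining point of $Z$, or $z$ if none remains. The bound on $\|h_t\|$ holds with $C_1=4mQ^2$.

**Case $\delta\le r$.** Here $u$ is popular, so $\|u-c\|\le2r$ for some $c\in Z$. By the hypothesis on $\delta$, the point $c$ is never deleted.

For a farthest pair $a,b$, the numbers $\langle b-a,b-c\rangle$ and $\langle a-b,a-c\rangle$ are nonnegative and sum to $\|a-b\|^2$. In the selected rounds, $w_t-u$ is within $5r$ of $b-c$ or $a-c$, respectively. Hence every block contributes at least $-160Q\sqrt m\,r\Delta$ to $Y$. For a block that tests a pair and deletes neither point, this lower bound increases by $4Q\|a-b\|^2\ge4Q\|z'-c\|^2$.

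There are $m$ blocks and initially $|Z|\le m$. So either such a block exists, or $z'=c$. In both cases,

$$Y\ge4Q\|z'-c\|^2-160Qm^{3/2}r\Delta.$$

Therefore

$$2Q\|z'-u\|^2\le4Q\|z'-c\|^2+16Qr^2\le Y+176Qm^{3/2}r\Delta=Y+\Delta^2.$$

**Case $\delta>r$.** Here $\Delta\le176Qm^{3/2}\delta$, and the hypothesis for $J_0$ gives $\|u-z\|\le\sqrt m\Delta+\delta$. Thus $z'$, all points of $Z$, and all decisions in the selected rounds lie within $C_3\delta$ of $u$, where $C_3$ depends only on $\epsilon$. It follows that $|Y|\le16mQC_3^2\delta^2$, and (9) holds with $C_2=(16m+2)QC_3^2$. ∎

## 7. Conclusion and Future Work

With one gradient per round, polylogarithmic adaptive regret tolerates an inverse polylogarithmic fraction of hidden flat rounds, and no constant fraction. Either kind of adaptivity alone tolerates every constant fraction below one.

Three questions remain. First, the threshold is located only between $\log^{-10}T$ and $\log\log T/\log T$, up to constants. Second, for constant $\epsilon$ we have no upper bound that matches Theorem 2, and we do not know whether the optimal exponent tends to zero with $\epsilon$. Third, it would be useful to obtain the trimmed bound (2) with polylogarithmic work per round.
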